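# Lossless Sparsity Patterns for Controller Networks: The Link Cost of Internal Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider controllers implemented by $p$ strictly proper, linear and time-invariant nodes of unrestricted finite order. Each node computes one command from some of the $m$ measurements and some of the other commands. We determine exactly which sparsity patterns allow such a network, with all of its states stabilized, to approach the best $\mathcal H_2$ or $\mathcal H_\infty$ performance of strictly proper centralized controllers for every plant. The criterion is combinatorial and can be checked in polynomial time. For $p,m\ge2$, no pattern with $pm$ links meets it, although $pm$ links suffice to reproduce any transfer matrix. The least number of links is $pm+1$ in continuous time, where it is attained by a ring, and $pm+p-1$ in discrete time. Implementing every strictly proper controller exactly takes $\Theta(pm\log(2+p/m))$ links.

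**Key words.** Sparse coprime factors, distributed controllers, internal stability, graph topology.

**MSC codes.** 93A14, 93B27, 93C05

## 1. Introduction

A network can reproduce the Transfer Function Matrix (TFM) of a stabilizing controller and still fail to stabilize the plant. For example, if every actuator reads every sensor and realizes its own row of the TFM, then an unstable pole shared by two rows is duplicated, and feedback cannot move the extra copy. This paper determines the links needed to avoid such failures.

### 1.1. Context

Sabău, Sperilă, Oară and Jadbabaie [1] write a controller as $\mathbf K=(\lambda I-\mathbf W)^{-1}\mathbf V$ and call $(\mathbf W,\mathbf V)$ a System Response-Type Realization (SRTR). Each row is run by one node, and the nodes exchange only their commands, as in the representations of [2, 3]. For stable pairs derived from a minimal realization, they prove that the factors are coprime and that the implementation preserves closed-loop stability. They also give sufficient conditions for such a pair to have a prescribed sparsity pattern.

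The need for stabilizable and detectable implementations is emphasized in [4]. That they may fail to exist is shown in [5], and the coprimeness of stacked row factorizations is examined in [6]. Rai and Warnick [7] treat stabilization by command-exchanging networks, without performance guarantees. Recently, Du and Li [8] gave an algebraic test for whether a support imposed on a minimal state-space realization can realize almost all TFMs of that order.

### 1.2. Motivation

These results leave open which patterns should be prescribed in the first place. In particular, *which patterns cost no performance, whatever the plant, and how few links can they have?* Since the orders of the nodes are free, counting state-space parameters does not decide the matter. Nor can hidden unstable modes always be removed by perturbing the controller, as we will show.

### 1.3. Contribution

We answer both questions for strictly proper Linear and Time-Invariant (LTI) nodes with one command each, and with no bound on order, gain or bandwidth. We call the patterns in question *lossless*, and characterize them in both time domains. For $p,m\ge2$, the least numbers of links are as follows.

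| Requirement | Least number of links |
|---|---|
| Reproduce every strictly proper TFM, ignoring hidden modes | $pm$ |
| Lossless, continuous time | $pm+1$ |
| Lossless, discrete time | $pm+p-1$ |
| Reproduce every strictly proper TFM, with no hidden unstable mode | $\Theta(pm\log(2+p/m))$ |

In continuous time, and provided every measurement can reach every node, the same criterion decides whether the achievable closed-loop maps of a generic stable plant have convex closure.

The proofs view a controller as a curve in a space of matrices. A pattern creates a hidden mode wherever this curve meets a certain exceptional set. A small perturbation moves a curve off a set of codimension two, but cannot remove an isolated intersection with a hypersurface. The main step is to decide from the pattern which case occurs. For this we borrow the idea of lifting a point configuration to one more dimension, used in scene analysis [9] and in the hypertree divisors of Castravet and Tevelev [10].

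### 1.4. Outline of the Paper

Section 2 fixes notation, and Section 3 relates networks to sparse coprime factors. Section 4 states the main results, which Section 5 illustrates. Section 6 concludes. Appendix A studies the exceptional set, Appendix B contains two auxiliary results, and Appendix C contains the remaining proofs.

## 2. Preliminaries

### 2.1. Notation

We write $1{:}p=\{1,\dots,p\}$ and $q=p+m$, and denote the canonical basis vectors by $e_i$. The submatrix of $Z$ formed by the rows indexed by $T$ is $Z_T$. TFMs are set in boldface, with indeterminate $\lambda$, or $s$ when only continuous time is meant. The stability domain $\mathbb S$ is the open left half-plane or the open unit disk, and $\mathbb U=(\mathbb C\cup\{\infty\})\setminus\mathbb S$. In both cases, $-\frac12\in\mathbb S$ and $2\in\mathbb U$.

### 2.2. Rational Matrix Theory

The following facts can be found in [11]. The real-rational functions with no pole in $\mathbb U$ are called stable, and form a principal ideal domain $\mathcal R$. Elements of $\mathcal R$ are coprime exactly when they have no common zero in $\mathbb U$.

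A proper $p\times m$ TFM can be written as $\mathbf K=\mathbf N\mathbf M^{-1}=\mathbf X^{-1}\mathbf Y$, where

$$\mathbf Z=\begin{bmatrix}\mathbf N\\ \mathbf M\end{bmatrix}\in\mathcal R^{q\times m},\qquad \mathbf F=\begin{bmatrix}\mathbf X&-\mathbf Y\end{bmatrix}\in\mathcal R^{p\times q}$$

have full rank at every point of $\mathbb U$. We call $\mathbf Z$ a right coprime factorization (RCF) and $\mathbf F$ a left coprime factorization (LCF). Given $\mathbf Z$, the LCFs are exactly the $\mathbf F\in\mathcal R^{p\times q}$ of full rank on $\mathbb U$ with $\mathbf F\mathbf Z=O$. Any two of them differ by a unimodular left factor.

The *graph topology* is the metrizable topology in which $\mathbf K_n\to\mathbf K$ when suitable RCFs, or equivalently suitable LCFs, converge in $\mathcal H_\infty$.

### 2.3. Closed-Loop Maps

A *generalized plant* is a proper system $\begin{bmatrix}\mathbf P_{11}&\mathbf P_{12}\\ \mathbf P_{21}&\mathbf G\end{bmatrix}$ whose realization is stabilizable from the commands $u\in\mathbb R^p$ and detectable from the measurements $y\in\mathbb R^m$. A stabilizing controller $u=\mathbf Ky$ yields the closed-loop map

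$$\mathbf T(\mathbf K)=\mathbf P_{11}+\mathbf P_{12}\mathbf Q\,\mathbf P_{21},\qquad \mathbf Q=\mathbf K(I-\mathbf G\mathbf K)^{-1}.$$

If $\mathbf G$ is stable, then $\mathbf K\mapsto\mathbf Q$ is a bijection from the strictly proper stabilizing controllers onto the stable, strictly proper TFMs [12].

## 3. Implementations of LTI Controllers

### 3.1. Patterns and Networks

We index the entries of $\xi=\begin{bmatrix}u^\top&y^\top\end{bmatrix}^\top$ by $1{:}q$. A *pattern* is a family of sets $S_1,\dots,S_p\subseteq1{:}q$ with $i\in S_i$. Each $j\in S_i\setminus\{i\}$ is a *link* from signal $j$ to node $i$. Thus links from sensors are counted, while a node's access to its own command is free. A $p\times q$ matrix is *sparse* if its $i$-th row is supported in $S_i$ for every $i$.

A *network* on the pattern consists of finite-dimensional nodes

$$\sigma x_i=A_ix_i+B_i\xi,\qquad u_i=C_ix_i,\qquad i\in1{:}p,\tag{3.1}$$

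where $\sigma$ is the derivative or the forward shift, and the columns of $B_i$ outside $S_i$ are zero.

**Definition 3.1.** A strictly proper $\mathbf K$ is *implementable* if it is the TFM from $y$ to $u$ of a network (3.1) whose overall realization is stabilizable and detectable.

A network makes all closed-loop states asymptotically stable if and only if it is stabilizable and detectable and its TFM is a stabilizing controller [12]. Hence the definition excludes no usable network.

### 3.2. Sparse Factorizations

**Proposition 3.2.** *For a strictly proper $\mathbf K$, the following are equivalent:*

**a)** *$\mathbf K$ is implementable;*

**b)** *$\mathbf K$ has a sparse LCF with $\mathbf F(\infty)=\begin{bmatrix}I&O\end{bmatrix}$;*

**c)** *$\mathbf K=(\lambda I-\mathbf W)^{-1}\mathbf V$, where $\begin{bmatrix}\mathbf W&\mathbf V\end{bmatrix}$ is stable and sparse, and $\begin{bmatrix}\lambda I-\mathbf W&\mathbf V\end{bmatrix}$ has full row rank on $\mathbb C\setminus\mathbb S$.*

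*Proof.* See Appendix C. ∎

The pairs in **c)** are stable SRTR pairs in the sense of [1], attached to a stabilizable realization that need not be minimal. Our negative results therefore apply in particular to the minimal pairs emphasized there.

**Definition 3.3.** Fix the $\mathcal H_2$ or the $\mathcal H_\infty$ norm. A pattern is *lossless* if, for every generalized plant, the infimum of $\|\mathbf T(\mathbf K)\|$ over the implementable stabilizing controllers equals the infimum over all strictly proper stabilizing controllers. It is *universal* if every strictly proper $\mathbf K$ is implementable.

## 4. Main Results

### 4.1. A Combinatorial Condition

For a nonempty set of nodes $\mathcal I$, let

$$S_{\mathcal I}=\bigcup_{i\in\mathcal I}S_i,\qquad \delta(\mathcal I)=|S_{\mathcal I}|-|\mathcal I|-m.$$

Thus $m+\delta(\mathcal I)$ distinct signals enter the group $\mathcal I$ from outside. We call $\mathcal I$ *tight* if $\delta(\mathcal I)=0$.

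**Definition 4.1.** A pattern is *cohesive* if:

*i)* $\delta(\mathcal I)\ge0$ for every nonempty $\mathcal I\subseteq1{:}p$;

*ii)* no tight set is a disjoint union of two or more tight sets.

Condition *i)* is a familiar Hall-type count. For $m=2$ and three-element sets $S_i$, it is the convexity axiom of [10]. Condition *ii)* is what internal stability adds.

*Remark 4.2.* Cohesion can be tested in polynomial time. Since $\delta$ is submodular, submodular minimization checks *i)*. If *i)* holds, then $1{:}p$ is tight, and overlapping tight sets have tight union and intersection. Submodular minimization then also finds the smallest tight set $\mathcal I_{ij}$ containing nodes $i$ and $j$.

Condition *ii)* holds exactly when, for all $i,j$, the sets $\mathcal I_{kk}$ with $k\in\mathcal I_{ij}$ form a connected hypergraph. Indeed, the components of this hypergraph partition $\mathcal I_{ij}$ into tight sets. Conversely, if $i$ and $j$ lie in different parts of a partition forbidden by *ii)*, then each of these $\mathcal I_{kk}$ stays within one part.

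### 4.2. The Performance Gap

For a stable $\mathbf G$, let $\mathcal Q(\mathbf G)$ be the set of maps $\mathbf K(I-\mathbf G\mathbf K)^{-1}$ produced by implementable stabilizing controllers. Without cohesion, a generic stable plant has a target response that no network can approach.

**Theorem 4.3.** *In either time domain, suppose that the pattern is not cohesive. Then there is a nonzero polynomial $g$ on $\mathbb C^{m\times p}$ with the following property. For every stable $\mathbf G$ with $g(\mathbf G(\lambda))\not\equiv0$, some stable, strictly proper $\mathbf Q_0$ lies at a positive distance from $\mathcal Q(\mathbf G)$, both in $\mathcal H_2$ and in $\mathcal H_\infty$.*

*Proof.* See Appendix C. ∎

### 4.3. Characterization of Lossless Patterns

We now state the central result.

**Theorem 4.4.** *In continuous time, and for either norm, the following are equivalent:*

**a)** *the pattern is cohesive;*

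**b)** *every strictly proper $p\times m$ TFM is a limit of implementable ones in the graph topology;*

**c)** *the pattern is lossless.*

*Proof.* See Appendix C. ∎

In discrete time, relaying a signal costs one sample, and this changes the answer.

**Theorem 4.5.** *In discrete time, and for either norm, a pattern is lossless if and only if every node reads every measurement and some node can reach all other nodes along links.*

*Proof.* See Appendix C. ∎

For sparsity constraints on $\mathbf K$ itself, convexity of the closed-loop maps is governed by quadratic invariance [13, 14]. The following is a counterpart for constraints on the factors.

**Corollary 4.6.** *In continuous time, suppose that every measurement can reach every node along links. If the pattern is cohesive, then the $\mathcal H_\infty$-closure of $\mathcal Q(\mathbf G)$ is convex for every stable $\mathbf G$. Otherwise, it is nonconvex for every $\mathbf G$ as in Theorem 4.3.*

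*Proof.* See Appendix C. ∎

The ring in the numerical example of [1], with $p=m=6$ and three links per node, falls under the second case.

### 4.4. The Sparsest Lossless Patterns

For $p,m\ge2$, define the *alternating ring* as follows. Node $i$ reads $u_{i-1}$, where $u_0:=u_p$. For $i<p$, it also reads every measurement except $y_2$ if $i$ is odd, and every measurement except $y_1$ if $i$ is even. Node $p$ reads all measurements. Every node has $m$ links, except node $p$, which has $m+1$.

**Theorem 4.7.** *The least number of links of a lossless pattern is:*

**a)** *$pm+1$ in continuous time, for $p,m\ge2$, attained by the alternating ring;*

**b)** *$\lfloor3p/2\rfloor$ in continuous time, for $m=1$ and $p\ge4$;*

**c)** *$pm+p-1$ in discrete time.*

*Proof.* See Appendix C. ∎

*Remark 4.8.* Suppose that we start from the *direct pattern*, in which each node reads all measurements and no other command. The proof of Theorem 4.5 shows that $p-1$ links must be added to make it cohesive. A single extra link suffices only after the first $pm$ have been rearranged. For $m=2$ and even $p\ge4$, the alternating ring without the link from $y_1$ to node $p$ is the bipyramid hypertree of [10].

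### 4.5. Universal Patterns

Exact implementation of every controller is more expensive when $p$ is large compared with $m$.

**Theorem 4.9.** *In either time domain, let $\ell^*$ be the least number of links of a universal pattern.*

**a)** *If $p\le m+1$, then $\ell^*=pm+\frac12p(p-1)$.*

**b)** *If $p\ge m+1$, then*

$$pm\Big(1+\ln\frac pm\Big)-p\ \le\ \ell^*\ \le\ pm\Big(3+\log_2\frac pm\Big).$$

*Moreover, in every universal pattern some node reads at least $p^{m/(m+1)}-1$ other commands.*

*Proof.* See Appendix C. ∎

## 5. Numerical Example

We work in continuous time with $p=4$ and $m=2$, and put $\boldsymbol\theta=1/(s+1)$. We compare two patterns that have eight links with the alternating ring, which has nine.

First take the direct pattern, the static plant $\mathbf G=-2e_1e_1^\top\in\mathbb R^{2\times4}$ and the target $\mathbf Q_0=\boldsymbol\theta\,\mathbb 1e_1^\top$, where $\mathbb 1$ is the vector of ones. Let $\mathbf Q\in\mathcal Q(\mathbf G)$ satisfy $\|\mathbf Q-\mathbf Q_0\|_\infty<\frac12$. By Rouché's theorem, applied against $(s-1)/(s+1)$, the function $1-2\mathbf Q_{11}$ has a zero $s_0$ in the open right half-plane. There, $I+\mathbf G\mathbf Q$ has rank one and a zero first column.

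A sparse LCF has diagonal $\mathbf X$ and satisfies $\mathbf X\mathbf Q=\mathbf Y(I+\mathbf G\mathbf Q)$. Hence $\mathbf X_{ii}(s_0)\mathbf Q_{i1}(s_0)=0$ for all $i$, and full row rank allows at most one $\mathbf X_{ii}(s_0)$ to vanish. Therefore $\mathbf Q(s_0)e_1=\frac12e_1$. It follows that every $\mathbf Q\in\mathcal Q(\mathbf G)$ satisfies

$$\|\mathbf Q-\mathbf Q_0\|_\infty\ge\min_{t\in\mathbb C}\big\|\tfrac12e_1-t\mathbb 1\big\|=\tfrac{\sqrt3}{4}.$$

On the alternating ring, the nodes $u_1=y_1/(s-1)$ and $u_i=u_{i-1}/(1+\varepsilon s)$, for $i\in2{:}4$, give an error of at most $\sqrt{14}\,\varepsilon$.

Next, delete from the ring the link from $y_1$ to node 4. Let $(\alpha_1,\dots,\alpha_4)=(1,2,4,2)$ and $\alpha_0=\alpha_4$. Consider the stable controller with rows $\mathbf K_i=\begin{bmatrix}\boldsymbol\theta&\alpha_i\boldsymbol\theta^2\end{bmatrix}$ for odd $i$ and $\mathbf K_i=\begin{bmatrix}\alpha_i\boldsymbol\theta^2&\boldsymbol\theta\end{bmatrix}$ for even $i$. The pattern forces the node equations

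$$u_i=\alpha_i\boldsymbol\theta\,u_{i-1}+\boldsymbol\theta(1-\alpha_i\alpha_{i-1}\boldsymbol\theta^2)\,y_{k(i)},$$

where $y_{k(i)}$ is the measurement read by node $i$. Their loop determinant $1-16\boldsymbol\theta^4$ vanishes at $s=1$, so this stable controller is not implementable.

With the ninth link restored, node 4 may use $u_4=\boldsymbol\phi u_3+(\mathbf K_4-\boldsymbol\phi\mathbf K_3)y$ for any stable, strictly proper $\boldsymbol\phi$. The TFM is unchanged, while the determinant becomes $1-8\boldsymbol\theta^3\boldsymbol\phi$, which is a unit of $\mathcal R$ when $\|\boldsymbol\phi\|_\infty<\frac18$. One node thus stabilizes the hidden modes of the whole network, much as one station stabilizes the plant in the scheme of Corfmat and Morse [15].

## 6. Conclusions

For command-exchanging LTI networks, we have characterized the patterns that match strictly proper centralized control on every plant. For $p,m\ge2$, internal stability costs one link in continuous time and $p-1$ links in discrete time. Exact implementation of all controllers costs a factor of order $\log(2+p/m)$, whose sharp constant we have not determined. Losslessness concerns infima: we give no bound on the orders and gains needed to approach them, or on the resulting sensitivity to communication noise.

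## Appendix A. Sparse Annihilators of Constant Matrices

For $Z\in\mathbb C^{q\times m}$ and $T\subseteq1{:}q$, let $L_T(Z)$ be the space of row vectors $a$ supported in $T$ with $aZ=0$. Let $\Omega$ be the set of $Z$ for which every $Z_{S_i}$ has rank $m$. We call $Z$ *regular* if $Z\in\Omega$ and there are linearly independent vectors $a_i\in L_{S_i}(Z)$, $i\in1{:}p$.

We use the standard fact that, when $|T|\ge m+1$, the condition $\operatorname{rank}Z_T<m$ defines an algebraic set of codimension $|T|-m+1\ge2$.

**Proposition A.1.** *If the pattern is cohesive, then the non-regular matrices lie in an algebraic subset $\mathcal B\subset\mathbb C^{q\times m}$ of codimension at least two.*

*Proof.* By *i)*, we have $|S_i|\ge m+1$, so the complement of $\Omega$ has codimension at least two. On $\Omega$, each $L_{S_{\mathcal I}}$ is a vector bundle of rank $|S_{\mathcal I}|-m$.

Say that $\mathcal I$ *fails* at $Z\in\Omega$ if every family $a_i\in L_{S_i}(Z)$, $i\in\mathcal I$, is dependent. This is a Zariski-closed condition. Fix $\mathcal I$, put $k=|\mathcal I|$, and let $\mathcal D$ be the locally closed set of $Z\in\Omega$ at which $\mathcal I$ is a minimal failing set. It suffices to derive a contradiction from $\dim\mathcal D\ge qm-1$.

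**I)** *The set $\mathcal I$ is tight.* We begin with the circuit argument familiar from Rado's theorem [16]. For $Z\in\mathcal D$, a generic family $(a_i)_{i\in\mathcal I}$ is dependent, while all of its proper subfamilies are independent. After rescaling, its only relation, up to a factor, is

$$\sum_{i\in\mathcal I}a_i=0.\tag{A.1}$$

Its span $L$ has dimension $k-1$. Replacing $a_i$ by any other vector of $L_{S_i}(Z)$ leaves the family dependent, so $L=\sum_{i\in\mathcal I}L_{S_i}(Z)$.

Put $n=\sum_{i\in\mathcal I}|S_i|$. The families with $a_i$ supported in $S_i$ that satisfy (A.1) form a space of dimension $n-|S_{\mathcal I}|$. Hence the pairs consisting of such a family of rank $k-1$ and a matrix $Z$ annihilated by it form a variety of dimension at most $n-|S_{\mathcal I}|+m(q-k+1)$.

The fibre over $Z\in\mathcal D$ is a nonempty open subset of the kernel of the summation map $\bigoplus_{i\in\mathcal I} L_{S_i}(Z)\to L$. It therefore has dimension $n-km-(k-1)$. Subtracting gives

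$$\dim\mathcal D\le qm-1-\delta(\mathcal I).$$

By *i)*, the set $\mathcal I$ is tight and $\dim\mathcal D=qm-1$.

**II)** *A partition of $\mathcal I$.* Take a small complex submanifold $\mathcal M\subseteq\mathcal D$ of dimension $qm-1$. On it, $L$ is a subbundle of corank one in $L_{S_{\mathcal I}}$. After shrinking $\mathcal M$, we may choose a holomorphic $h:\mathcal M\to\mathbb C^q$ with

$$L=\{a\in L_{S_{\mathcal I}}:ah=0\}.$$

Since $L_{S_i}$ annihilates $h$, there are unique holomorphic $c_i:\mathcal M\to\mathbb C^m$ with $h_{S_i}=Z_{S_i}c_i$, for $i\in\mathcal I$. Passing to a smaller open subset, we may assume that each equality $c_i=c_j$ holds everywhere or nowhere.

These equalities partition $\mathcal I$ into classes $\mathcal I_1,\dots,\mathcal I_r$. Write $c_\alpha$ for the common value on $\mathcal I_\alpha$, and $T_\alpha=S_{\mathcal I_\alpha}$. Then

$$h_{T_\alpha}=Z_{T_\alpha}c_\alpha\quad\text{on }\mathcal M.\tag{A.2}$$

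We have $r\ge2$, since otherwise all of $L_{S_{\mathcal I}}$ would annihilate $h$.

Fix $Z\in\mathcal M$. By (A.2), the spaces $L_{T_\alpha}(Z)$ lie in $L$, and together they span it. Hence

$$\Sigma=\Big\{v=(v_1,\dots,v_r):\ v_\alpha\in L_{T_\alpha}(Z),\ \sum_\alpha v_\alpha=0\Big\}$$

has dimension

$$\dim\Sigma=\sum_\alpha(|T_\alpha|-m)-(k-1)=1+\sum_\alpha\delta(\mathcal I_\alpha).\tag{A.3}$$

**III)** *Every class is tight.* Differentiate (A.2) along a tangent vector $\dot Z$ of $\mathcal M$. For $v\in\Sigma$, using $v_\alpha Z=0$, we get

$$0=\sum_\alpha v_\alpha\dot h=\sum_\alpha v_\alpha\dot Zc_\alpha=\operatorname{tr}\Big(\Big(\sum_\alpha c_\alpha v_\alpha\Big)\dot Z\Big).$$

The tangent space is a hyperplane, so the linear map $v\mapsto\sum c_\alpha v_\alpha$ has rank at most one on $\Sigma$. Choose a linear functional taking distinct values $\gamma_\alpha$ on the vectors $c_\alpha$. Then $\varphi(v)=\sum\gamma_\alpha v_\alpha$ also has rank at most one on $\Sigma$.

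With the family from (A.1), put $w_\alpha=\sum_{i\in\mathcal I_\alpha}a_i$. Then $w\in\Sigma$, and every linear relation among $w_1,\dots,w_r$ has equal coefficients. In particular, each $w_\alpha\ne0$ and $\varphi(w)\ne0$. Thus $\Sigma=\ker\varphi\oplus\mathbb Cw$.

Suppose that $\ker\varphi\ne\{0\}$. The map $v\mapsto(\gamma_\alpha v_\alpha)_\alpha$ sends $\ker\varphi$ into $\Sigma$. Compose it with the projection onto $\ker\varphi$ along $w$, and take an eigenvector. This gives a nonzero $v\in\Sigma$ and scalars $\mu,t$ with

$$(\gamma_\alpha-\mu)v_\alpha=t\,w_\alpha\quad\text{for all }\alpha.$$

If $t=0$, then exactly one $v_\alpha$ is nonzero, contradicting $\sum v_\alpha=0$. If $t\ne0$, then $\gamma_\alpha\ne\mu$ for all $\alpha$, and $\sum w_\alpha/(\gamma_\alpha-\mu)=0$ is a relation with distinct coefficients. This is also impossible.

Hence $\dim\Sigma=1$. By (A.3) and *i)*, every $\mathcal I_\alpha$ is tight, which contradicts *ii)*. ∎

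**Proposition A.2.** *If the pattern is not cohesive, then there are a nonzero polynomial $f$ on $\mathbb C^{q\times m}$, a zero $Z_0$ of $f$ of rank $m$, and a neighborhood $\mathcal N$ of $Z_0$ such that no zero of $f$ in $\mathcal N$ is annihilated by a sparse matrix of rank $p$.*

*Proof.* Suppose first that $\delta(\mathcal I)<0$. Near a matrix $Z_0$ whose minors are all nonzero, we have $\dim L_{S_{\mathcal I}}(Z)=\max(|S_{\mathcal I}|-m,0)<|\mathcal I|$. No such $Z$ has a sparse annihilator of rank $p$, so any nonzero polynomial vanishing at $Z_0$ will do.

Suppose next that a tight set $\mathcal I$ is partitioned into tight sets $\mathcal I_1,\dots,\mathcal I_r$, with $r\ge2$. Put $T_\alpha=S_{\mathcal I_\alpha}$ and $c_1=0$, and consider the linear system

$$h_{T_\alpha}=Z_{T_\alpha}c_\alpha,\qquad\alpha\in1{:}r,$$

in the unknowns $h\in\mathbb C^{S_{\mathcal I}}$ and $c_2,\dots,c_r\in\mathbb C^m$. By tightness, it has $|\mathcal I|+rm$ equations and as many unknowns. Its determinant $f(Z)$ is either identically zero or homogeneous of degree $(r-1)m>0$. The zero set of $f$ therefore has codimension at most one. It meets the open set $\mathcal N$ on which all $Z_{T_\alpha}$ have rank $m$, and we take $Z_0$ in the intersection.

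Let $Z\in\mathcal N$ be a zero of $f$, and take a nonzero solution of the system. If $Z$ had a sparse annihilator of rank $p$, the rows indexed by $\mathcal I$ would form a basis of $L_{S_{\mathcal I}}(Z)$, and each would annihilate $h$. Then $h=Z_{S_{\mathcal I}}c$ for some $c$, and the rank condition would give $c_\alpha=c=c_1=0$ for all $\alpha$. The solution would be zero, a contradiction.

If $f\equiv0$, this argument covers all of $\mathcal N$, and we replace $f$ as in the first case. ∎

## Appendix B. Auxiliary Results

**Lemma B.1.** *Let $f(x_1,\dots,x_p)$ be multilinear in the row vectors $x_i$, with coefficients in $\mathcal R$ that have no common zero in $\mathbb U$. Let $\bar x_i$ be real vectors such that $f(\bar x_1,\dots,\bar x_p)$ is nonzero at infinity. Then there are vectors $\mathbf x_i$ over $\mathcal R$, with $\mathbf x_i(\infty)=\bar x_i$, for which $f(\mathbf x_1,\dots,\mathbf x_p)$ is a unit.*

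*Proof.* Arrange the coefficients in a matrix $\mathbf C$ so that $x_1\mathbf C$ lists the coefficients of $f(x_1,\cdot,\dots,\cdot)$. Its Smith form is $\mathbf C=\mathbf U_1\mathbf D\mathbf U_2$, with $\mathbf U_1,\mathbf U_2$ unimodular and $\mathbf D_{11}=1$.

Put $\bar w=\bar x_1\mathbf U_1(\infty)$. Let $\mathbf w=\bar w$ if the first entry of $\bar w$ is nonzero, and $\mathbf w=\bar w+e_1^\top/(\lambda+\frac12)$ otherwise. Then $\mathbf x_1=\mathbf w\mathbf U_1^{-1}$ has the value $\bar x_1$ at infinity.

The vector $\mathbf x_1\mathbf C=\mathbf w\mathbf D\mathbf U_2$ is nonzero at the finite points of $\mathbb U$, because the first entry of $\mathbf w\mathbf D$ is. It is nonzero at infinity by hypothesis. Hence $f(\mathbf x_1,\cdot,\dots,\cdot)$ satisfies the hypotheses with one argument fewer, and induction completes the proof. ∎

For an RCF $\mathbf Z$, let $\mathcal L_T$ be the module of rows over $\mathcal R$ that are supported in $T$ and annihilate $\mathbf Z$. It has rank at least $|T|-m$. It is a direct summand of $\mathcal R^{1\times q}$, since the quotient is torsion-free. Consequently, a family in $\mathcal L_T$ is independent at every point of $\mathbb U$ if and only if it is part of a basis of $\mathcal L_T$.

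**Lemma B.2.** *Let $\mathbf Z$ be an RCF of a proper $\mathbf K$.*

**a)** *If $\mathbf Z(\lambda)$ is regular for every $\lambda\in\mathbb U$, then $\mathbf K$ has a sparse LCF.*

**b)** *If $\mathbf K$ is strictly proper and has a sparse LCF, and every node reads every measurement, then $\mathbf K$ is implementable.*

*Proof.* Fix an LCF $\mathbf F_0$, and let the rows of $\mathbf B_i$ be a basis of $\mathcal L_{S_i}$. The sparse annihilators of $\mathbf Z$ over $\mathcal R$ are the matrices $\mathbf F$ with rows $\mathbf x_i\mathbf B_i$. Write $\mathbf F=\mathbf U\mathbf F_0$. Then $f=\det\mathbf U$ is multilinear in the $\mathbf x_i$, with coefficients in $\mathcal R$. It is nonzero at $\lambda\in\mathbb U$ exactly when $\mathbf F(\lambda)$ has rank $p$.

In case **a)**, the $|S_i|-m$ rows of $\mathbf B_i(\lambda)$ span $L_{S_i}(\mathbf Z(\lambda))$ for every $\lambda\in\mathbb U$. By regularity, the coefficients of $f$ have no common zero in $\mathbb U$. At infinity they are real, so suitable real vectors $\bar x_i$ exist, and Lemma B.1 gives a sparse LCF.

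In case **b)**, $f$ takes a unit value, so again its coefficients have no common zero in $\mathbb U$. Choose $\mathbf d\in\mathcal R$ with $\mathbf d(\infty)=1$ and $\mathbf d\mathbf K$ stable. Then $\mathbf d\begin{bmatrix}I&-\mathbf K\end{bmatrix}$ is a sparse annihilator. Apply Lemma B.1 with the values at infinity of its coordinates $\mathbf x_i$. The resulting LCF satisfies point **b)** of Proposition 3.2. ∎

## Appendix C. Proofs of the Main Results

**Proof of Proposition 3.2.** The substitution $\mathbf F=(\lambda+\frac12)^{-1}\begin{bmatrix}\lambda I-\mathbf W&-\mathbf V\end{bmatrix}$ shows that **b)** and **c)** are equivalent. It preserves sparsity because $i\in S_i$.

Assume **c)**. Let node $i$ compute $\sigma u_i=e_i^\top\begin{bmatrix}\mathbf W&\mathbf V\end{bmatrix}\xi$, using a minimal realization of this stable row, with state $v_i$. The network has state $(u,v)$ and output $u$. An unobservable eigenvector has $u=0$, so its eigenvalue is a pole of one of the rows and lies in $\mathbb S$. For $\lambda\in\mathbb C\setminus\mathbb S$, the $v$-block of the controllability pencil is invertible, and its Schur complement $\begin{bmatrix}\mathbf W-\lambda I&\mathbf V\end{bmatrix}$ has full row rank. This proves **a)**.

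Assume **a)**. Put $A=\operatorname{diag}(A_i)$ and $C=\operatorname{diag}(C_i)$, and stack the $B_i$ as $\begin{bmatrix}B_u&B_y\end{bmatrix}$. The network is $(A+B_uC,B_y,C)$. Its detectability implies that of $(C,A)$, so some $H=\operatorname{diag}(H_i)$ places the eigenvalues of $A+HC$ in $\mathbb S$. The formula of [17] for stabilizable and detectable realizations, with output injection $H-B_u$, gives the LCF

$$\mathbf F=\begin{bmatrix}I&O\end{bmatrix}+C(\lambda I-A-HC)^{-1}\begin{bmatrix}H-B_u&-B_y\end{bmatrix}.$$

It is sparse, which proves **b)**. ∎

**Proof of Theorem 4.3.** Take $f$, $Z_0$ and $\mathcal N$ from Proposition A.2, and choose $Z_1$ of rank $m$ with $f(Z_1)\ne0$. Define

$$g(G)=\prod_{j=0}^1\det\big(\begin{bmatrix}-G&I\end{bmatrix}Z_j\big).$$

This polynomial is nonzero. Indeed, a generic $m\times q$ matrix has an invertible last block and invertible products with both $Z_j$.

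Let $\mathbf G$ be stable, with $g(\mathbf G(\lambda))\not\equiv0$. Choose distinct interior points $\lambda_0,\lambda_1$ of $\mathbb U$, with positive imaginary parts, at which $R_j=\begin{bmatrix}-\mathbf G(\lambda_j)&I\end{bmatrix}Z_j$ is invertible. Let $R(\lambda)$ be a complex matrix polynomial with $R(\lambda_j)=R_j$. By interpolation, there is a real-rational, stable and strictly proper $\mathbf Q_0$ with $\mathbf Q_0(\lambda_j)=\begin{bmatrix}I&O\end{bmatrix}Z_jR_j^{-1}$. Put

$$\mathbf Z_{\mathbf Q}=\begin{bmatrix}\mathbf Q\\ I+\mathbf G\mathbf Q\end{bmatrix}R.$$

Then $\mathbf Z_{\mathbf Q_0}(\lambda_j)=Z_j$, so $f(\mathbf Z_{\mathbf Q_0}(\lambda))$ has an isolated zero at $\lambda_0$.

Suppose that $\mathbf Q_n\in\mathcal Q(\mathbf G)$ tends to $\mathbf Q_0$ in either norm. The convergence is then uniform near $\lambda_0$. By Hurwitz's theorem, for large $n$ there is a point $\mu_n\in\mathbb U$ at which $\mathbf Z_{\mathbf Q_n}(\mu_n)$ is a zero of $f$ in $\mathcal N$.

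The corresponding controller satisfies $\mathbf K_n(I+\mathbf G\mathbf Q_n)=\mathbf Q_n$. Its sparse LCF therefore annihilates $\mathbf Z_{\mathbf Q_n}$, and it has rank $p$ at $\mu_n$. This contradicts Proposition A.2. ∎

**Proof of Theorem 4.4.** Throughout, $\boldsymbol\rho=1/(1+\tau s)$ with $\tau>0$. Multiplying $\mathbf N$ or $\mathbf Y$ by $\boldsymbol\rho$ preserves coprimeness, since $\boldsymbol\rho$ vanishes only at infinity, where $\mathbf M$ and $\mathbf X$ are invertible. Thus $\mathbf K\mapsto\boldsymbol\rho\mathbf K$ is continuous in the graph topology and preserves implementability. If $\mathbf K$ is strictly proper, then $\boldsymbol\rho\mathbf K\to\mathbf K$ as $\tau\to0$.

**a) ⇒ b).** Let $\mathbf Z$ be an RCF of a strictly proper $\mathbf K$, and take $\mathcal B$ from Proposition A.1. The matrices $B-\mathbf Z(\lambda)$, with $B\in\mathcal B$ and $\lambda\in\mathbb U$, lie in the image of a variety of dimension at most $qm-1$. Some nonzero polynomial therefore vanishes on all of them.

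Hence there are arbitrarily small real matrices $E$ such that $\mathbf Z(\lambda)+E$ is regular for all $\lambda\in\mathbb U$. For small $E$, the matrix $\mathbf Z+E$ is an RCF of a proper $\mathbf K_E$. By Lemma B.2, $\mathbf K_E$ has a sparse LCF $\begin{bmatrix}\mathbf X&-\mathbf Y\end{bmatrix}$. Letting first $E\to0$ and then $\tau\to0$, we see that it suffices to approximate $\mathbf X^{-1}\boldsymbol\rho\mathbf Y$ by implementable controllers.

Adding an arbitrarily small multiple of $I$ to $\mathbf X$, we may assume that all leading principal minors of $H=\mathbf X(\infty)$ are nonzero. By the Fisher–Fuller theorem [18], every real matrix with this property admits a real diagonal $D$ for which $DH$ has only positive eigenvalues. Multiplying the LCF by $D$, we may assume that $H$ itself has positive eigenvalues. Both changes preserve sparsity.

For $\varepsilon>0$, let $\boldsymbol\Theta_\varepsilon=(I+\varepsilon sH^{-1})^{-1}$. It is stable, its $\mathcal H_\infty$ norm does not depend on $\varepsilon$, and it tends to $I$ uniformly on bounded sets as $\varepsilon\to0$. We have

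$$\boldsymbol\Theta_\varepsilon\begin{bmatrix}\mathbf X+\varepsilon sI&-\boldsymbol\rho\mathbf Y\end{bmatrix}=\begin{bmatrix}H&O\end{bmatrix}+\boldsymbol\Theta_\varepsilon\begin{bmatrix}\mathbf X-H&-\boldsymbol\rho\mathbf Y\end{bmatrix}.$$

The last bracket is strictly proper, so this matrix tends to $\begin{bmatrix}\mathbf X&-\boldsymbol\rho\mathbf Y\end{bmatrix}$ in $\mathcal H_\infty$. In particular, it has full rank on $\mathbb U$ for small $\varepsilon$. The pair $(\mathbf W,\mathbf V)=(-\mathbf X/\varepsilon,\ \boldsymbol\rho\mathbf Y/\varepsilon)$ then satisfies point **c)** of Proposition 3.2, and its controller tends to $\mathbf X^{-1}\boldsymbol\rho\mathbf Y$.

**b) ⇒ c).** Take coprime factorizations $\mathbf G=\mathbf N_G\mathbf M_G^{-1}=\widetilde{\mathbf M}_G^{-1}\widetilde{\mathbf N}_G$. For stabilizing controllers $\mathbf K'=\mathbf X^{-1}\mathbf Y$ and $\mathbf K''=\mathbf N\mathbf M^{-1}$, direct computation gives

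$$\mathbf T(\mathbf K'')-\mathbf T(\mathbf K')=\mathbf T_1(\mathbf X\mathbf M_G-\mathbf Y\mathbf N_G)^{-1}\,(\mathbf X\mathbf N-\mathbf Y\mathbf M)\,(\widetilde{\mathbf M}_G\mathbf M-\widetilde{\mathbf N}_G\mathbf N)^{-1}\mathbf T_2,\tag{C.1}$$

where $\mathbf T_1=\mathbf P_{12}\mathbf M_G$ and $\mathbf T_2=\widetilde{\mathbf M}_G\mathbf P_{21}$ are stable. Each controller is stabilizing exactly when its inverted factor is unimodular [11, 12]. Under small perturbations of the coprime factors, stability therefore persists and the inverses stay bounded.

Let $\mathbf K=\mathbf X^{-1}\mathbf Y=\mathbf N\mathbf M^{-1}$ be strictly proper and stabilizing. Let $\mathbf K_n=\mathbf N_n\mathbf M_n^{-1}$ be implementable, with factors tending to those of $\mathbf K$.

For the pair $(\mathbf K,\boldsymbol\rho\mathbf K)$, the middle factor in (C.1) is $(\boldsymbol\rho-1)\mathbf X\mathbf N$, which tends to zero in both norms as $\tau\to0$. For fixed small $\tau$ and the pair $(\boldsymbol\rho\mathbf K,\boldsymbol\rho\mathbf K_n)$, it is $\boldsymbol\rho(\mathbf X\mathbf N_n-\mathbf Y\mathbf M_n)$, which tends to zero in both norms as $n\to\infty$. Since $\boldsymbol\rho\mathbf K_n$ is implementable, **c)** follows.

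**c) ⇒ a).** If the pattern is not cohesive, take a real constant $\mathbf G$ with $g(\mathbf G)\ne0$, and $\mathbf Q_0$ from Theorem 4.3. The generalized plant $\begin{bmatrix}-\mathbf Q_0&I\\ I&\mathbf G\end{bmatrix}$ has $\mathbf T(\mathbf K)=\mathbf Q-\mathbf Q_0$. Its centralized optimum is zero, while the infimum over implementable controllers is positive. ∎

**Proof of Theorem 4.5.** By Proposition 3.2, every implementable controller satisfies

$$\lim_{\lambda\to\infty}\lambda\mathbf K(\lambda)=\mathbf V(\infty).\tag{C.2}$$

If node $i$ does not read $y_k$, the target $e_ie_k^\top/\lambda$ is therefore at distance at least one from $\mathcal Q(O)$ in both norms, and the pattern is not lossless.

Assume now that every node reads every measurement. Then *i)* holds, and a set is tight exactly when no link enters it from another node. Unions of tight sets are tight, so cohesion means that no two tight sets are disjoint. Equivalently, the graph of the nodes has exactly one source component, that is, some node reaches all the others. If this fails, Theorem 4.3 gives a loss as in the previous proof.

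If it holds, let $\mathbf Z$ be an RCF of a strictly proper $\mathbf K$. Apply the dimension argument of the previous proof to the matrices $\lambda(B-\mathbf Z(\lambda))$. It gives arbitrarily small real $E$ for which $\mathbf Z+E/\lambda$ is regular at the finite points of $\mathbb U$. It is also regular at infinity, with $a_i=e_i^\top$, since $\mathbf N(\infty)=O$ and $\mathbf M(\infty)$ is invertible.

By the two parts of Lemma B.2, the perturbed controllers are implementable. If $\mathbf K$ is stabilizing, their closed-loop maps converge to $\mathbf T(\mathbf K)$ in $\mathcal H_\infty$ by (C.1), and hence also in $\mathcal H_2$. ∎

**Proof of Corollary 4.6.** For a cohesive pattern, Theorem 4.4 shows that the closure is the space of all stable, strictly proper TFMs.

For any pattern with the stated reachability, we claim that the closure contains $\mathbf n\,e_ie_k^\top$ for all $i,k$ and all strictly proper $\mathbf n\in\mathcal R$. This map is produced by $\mathbf K=(\mathbf n/\mathbf d)e_ie_k^\top$, where $\mathbf d=1+\mathbf G_{ki}\mathbf n$. If node $i$ reads $y_k$, then $\mathbf K$ is implementable.

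Otherwise, take a simple path $y_k\to j_1\to\dots\to j_t\to i$. With $\boldsymbol\rho=1/(1+\tau s)$, impose

$$u_{j_1}=\tau\boldsymbol\rho\,y_k,\qquad u_{j_{l+1}}=\boldsymbol\rho\,u_{j_l},\qquad \mathbf d\,u_i=\tau^{-1}\mathbf n\,u_{j_t},$$

and set the other commands to zero. These equations form a sparse matrix that equals $\begin{bmatrix}I&O\end{bmatrix}$ at infinity. It has full rank on $\mathbb U$: where $\mathbf d\ne0$ use the command columns, and where $\mathbf d=0$ replace the column of $u_i$ by that of $y_k$. The nonzero entries of its controller are $\tau\boldsymbol\rho^l$ and $\boldsymbol\rho^t\mathbf n/\mathbf d$, all in column $k$. This controller tends to $\mathbf K$ as $\tau\to0$, and (C.1) proves the claim.

Every stable, strictly proper TFM is an average of $pm$ single-entry ones. A convex closure would therefore contain the $\mathbf Q_0$ of Theorem 4.3, which is impossible. ∎

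**Proof of Theorem 4.7.** For **a)**, condition *i)* gives each node at least $m$ links and makes $1{:}p$ tight. With exactly $pm$ links, every singleton would also be tight, violating *ii)*.

In the alternating ring, let $\mathcal I$ be a nonempty proper subset consisting of $c$ maximal arcs. Then $S_{\mathcal I}$ contains $|\mathcal I|+c$ commands and at least $m-1$ measurements, so $\delta(\mathcal I)\ge c-1\ge0$. Tightness requires a single arc that misses a measurement. Node $p$ misses none, and neither does any pair of consecutive nodes. The tight sets are therefore $1{:}p$ and the singletons $\{i\}$ with $i<p$. Since node $p$ lies in no proper tight set, *ii)* holds.

For **b)**, the two-element sets $S_i$ of a cohesive pattern must be pairwise disjoint, since two that meet would violate *i)* or *ii)*. At most $\lfloor(p+1)/2\rfloor$ nodes can thus have a single link, which gives at least $\lfloor3p/2\rfloor$ links in total.

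To attain this number, take the chain $y\to1\to\dots\to p$. Let node 2 also read $u_p$, and let the other even nodes also read $y$. Counting as above shows that *i)* holds, and that a tight set must be an interval of the chain whose additional links bring in no further signal. If such an interval contains node 2, it contains node $p$, and hence node 4. If it contains an even node beyond 2, it contains node 1, and hence node 2. So the only tight set containing an even node is $1{:}p$, and the remaining tight sets are odd singletons. Thus *ii)* holds.

Point **c)** follows from Theorem 4.5, since a rooted spanning tree has $p-1$ links. ∎

**Proof of Theorem 4.9.** By (C.2), a universal pattern contains all $pm$ measurement links. Put $N_i=S_i\cap(1{:}p)$, so that the number of links is $pm+\sum_i|N_i|-p$.

**I)** *Lower bounds.* We claim that, for $\mathcal J\subseteq1{:}p$ and $1\le r\le\min(m,|\mathcal J|-1)$,

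$$\#\{i:\ |N_i\cap\mathcal J|\ge r+1\}\ \ge\ |\mathcal J|-r.\tag{C.3}$$

Choose $C\in\mathbb R^{p\times m}$ of rank $r$, with zero rows outside $\mathcal J$ and with any $r$ rows in $\mathcal J$ independent. Let $\Pi$ be the orthogonal projector onto its range. The controller $C/(\lambda-2)$ has the left coprime factors

$$\mathbf X=I-\Pi+\frac{\lambda-2}{\lambda+\frac12}\,\Pi,\qquad \mathbf Y=\frac{C}{\lambda+\frac12}.$$

Hence $\ker\mathbf X(2)=\operatorname{range}C$ for every one of its LCFs, and in particular for a sparse one. The columns of $\mathbf X(2)$ indexed by $\mathcal J$ thus have rank $|\mathcal J|-r$, so at least that many rows are nonzero on $\mathcal J$. Each such row is a relation among the rows of $C_{\mathcal J}$, and so has at least $r+1$ nonzero entries in $\mathcal J$. This proves (C.3).

If $p\le m+1$, take $\mathcal J=1{:}p$ and sum (C.3) over $r\in1{:}(p-1)$. This gives $\sum_i(|N_i|-1)\ge\frac12p(p-1)$.

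If $p\ge m+1$, we take $r=m$ and sum over all sizes of $\mathcal J$, in the spirit of Pippenger's bound for superconcentrators [19]. Order $1{:}p$ uniformly at random. For each node with $n_i:=|N_i|\ge m+1$, let $t_i$ be the position of the $(m+1)$-th element of $N_i$. Applying (C.3) to the first $m+k$ elements shows that the $k$-th smallest $t_i$ is at most $m+k$, for $k\in1{:}(p-m)$. Therefore

$$\sum_i\frac1{t_i-1}\ \ge\ \sum_{t=m}^{p-1}\frac1t\ \ge\ \ln\frac pm.$$

On the other hand, Vandermonde's convolution gives

$$\mathbb E\,\frac1{t_i-1}=\binom p{n_i}^{-1}\sum_t\frac1{t-1}\binom{t-1}{m}\binom{p-t}{n_i-m-1}=\frac1m\binom p{n_i}^{-1}\binom{p-1}{n_i-1}=\frac{n_i}{mp}.$$

Thus $\sum_i|N_i|\ge mp\ln(p/m)$, as required.

By (C.3), every set of $m+1$ commands lies in some $N_i$. With $n=\max_i|N_i|$, we get $1/p\le\binom n{m+1}/\binom p{m+1}\le(n/p)^{m+1}$, so $n\ge p^{m/(m+1)}$.

**II)** *Upper bounds.* Let every node read every measurement. By point **b)** of Lemma B.2, it suffices to give each controller a sparse LCF on a fixed pattern. Unimodular row operations make $\mathbf X$ triangular, which completes the proof of **a)**.

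For **b)**, we use a recursive bisection of the kind employed for sparse null bases [20]. Let $d=\lfloor\log_2(p/m)\rfloor$. Divide $1{:}p$ into $2^d$ intervals with sizes between $m$ and $2m$, and make them the leaves of a complete binary tree. Identify each vertex with the union $T$ of the leaves below it.

Given an RCF $\mathbf Z$, we construct at each vertex $T$ a family of $|T|-m$ rows of $\mathcal L_T$ that is independent on $\mathbb U$. At a leaf, take part of a basis. At an internal vertex, the families of the two children have disjoint supports, so their $|T|-2m$ rows remain independent on $\mathbb U$. They extend to a basis of $\mathcal L_T$, from which we add $m$ rows. After the root, add $m$ further rows from $\mathcal L_{1:q}$ in the same way. The resulting $p$ rows form an LCF.

Assign the rows created at a leaf $T$ to its first $|T|-m$ nodes. Assign the $m$ rows created at an internal vertex to the remaining nodes of the last leaf of its left subtree. Assign the final $m$ rows to the remaining nodes of the last leaf of the tree. Each node receives one row. We take $N_i$ to be the vertex at which that row was created, or $1{:}p$ for the final rows. Then $i\in N_i$, and the pattern does not depend on $\mathbf Z$.

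The leaves contribute $\sum(|T|-m)|T|\le mp$ to $\sum_i|N_i|$. Each of the $d$ internal levels contributes $mp$, as do the final rows. Including the measurement links, the total is at most $pm(d+3)$. ∎
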